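# A polynomial time method for piecewise affine hierarchical variational inequalities of arbitrary depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study chains of $m$ monotone variational inequalities, each posed on the solution set of its predecessor. For piecewise affine data, accessed only through operator and resolvent evaluations, we compute an exact solution in time polynomial in the dimension, the bit size of one affine piece, and the depth $m$. No strong monotonicity, paramonotonicity or boundedness is required. We also characterize the Tikhonov weights that are consistent for such hierarchies, and show that they must be doubly exponentially small in $m$.

## I. INTRODUCTION

The subject of this paper is the hierarchical variational inequality (VI) of depth $m$ in $\mathbb R^n$,
$$
\text{find }x\in S_m,\quad\text{where }S_0=X,\quad S_k=\operatorname{zer}(A_k+F_k+\mathsf N_{S_{k-1}}),\quad k=1,\dots,m. \tag{P}
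$$
Here $\mathsf N_S$ is the normal cone operator of $S$. The *size* of a rational object is its binary encoding length.

**Assumption 1.** An integer $\varphi$ is known such that:

1. $X$ is a polyhedron defined by inequalities of size at most $\varphi$ each. It is given by a separation oracle.
2. $F_k:\mathbb R^n\to\mathbb R^n$ is monotone and $A_k:\mathbb R^n\to2^{\mathbb R^n}$ is maximally monotone.
3. $F_k$ and $\mathsf J_k=(\mathrm{Id}+A_k)^{-1}$ are continuous and piecewise affine, with finitely many rational affine pieces of size at most $\varphi$ each. They are given by evaluation oracles.

The pieces are not given, and there may be exponentially many. The sets $S_k$ may be unbounded or empty. For $m=2$, $X=\mathbb R^n$ and $A_2=0$ we obtain the piecewise affine case of the problem of Marschner and Staudigl [1].

**Example 1 (Multilevel convex optimization).** Let $f_k,r_k$ be convex and piecewise linear-quadratic with rational data, and let $f_k$ be differentiable. With $F_k=\nabla f_k$ and $A_k=\partial r_k$, level $k$ minimizes $f_k+r_k$ over $S_{k-1}$. This covers least squares and Huber losses, and $\ell_1$ and anisotropic total variation penalties.

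**Example 2 (Games with ranked payoffs).** Let $X$ be a product of two simplices, $A_k=0$ and $F_k(x,y)=(B_ky,-B_k^\top x)$. Then $S_k$ is the set of equilibria of the zero-sum game $B_k$, played with the strategies that survived $B_1,\dots,B_{k-1}$. The simplices may be replaced by polytopes with exponentially many facets, such as matching polytopes.

### A. Contributions

The prevailing approach to (P) merges the levels by Tikhonov weights. For two levels it gives asymptotic convergence [1], [2] and sublinear rates [3]–[7]. Deeper hierarchies have been treated in this way for convex minimization [8], [9]. These results leave open how much the hierarchy itself costs.

Our main result, Theorem 9, is that **(P) can be solved exactly with $\operatorname{poly}(n,m,\varphi)$ oracle calls and bit operations.** The degree of the polynomial does not depend on $m$. To our knowledge, even for explicit affine data it was not known that a solution of size polynomial in $m$ exists. By contrast, multilevel linear programs of Stackelberg type climb the polynomial hierarchy [10], [11].

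The difficulty comes from mere monotonicity. If $F$ is paramonotone and $\bar x$ solves the VI, then a feasible $x$ is a solution exactly when $\langle F(x),\bar x-x\rangle\ge0$ [12]. Each level then adds just one test. This criterion is stated for all monotone operators in [1, Lemma 2], but it fails for $F(x)=(x_2,-x_1)$ on $[-1,1]^2$: every point passes the test, and only $0$ is a solution.

In general, $S_k$ refers to $S_{k-1}$ twice, through feasibility and through the normal cone. The KKT system therefore doubles at each level, and so does the obvious bound on the bit size. Three observations remove this growth.

- Every monotone VI splits into a skew affine VI and a monotone equation that does not involve the feasible set (Lemma 3). This replaces the criterion above.
- In a skew VI, the two copies of the feasible set are used on complementary faces, whose ranks add up to the rank of a single copy (Lemma 5).
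- The linear equations describing the solutions form the radical of a skew form. Their bit size consequently grows only additively (Lemma 6).

Penalization cannot give such a bound. Theorem 12 shows that weights $\beta_1=1,\beta_2,\dots,\beta_m$ are consistent for all instances exactly when $\max_k\beta_{k+1}^2/(\beta_k\beta_m)\to0$. On an instance with coefficients $0,\pm1$, constant accuracy already requires weights with exponentially many bits.

We build on several known ideas. Single VIs can be treated by the ellipsoid method [13], [14], and nesting it gives a running time whose degree grows with $m$. The cut in Lemma 4 is the usual extragradient cut [15], combined with the ellipsoid method in [16]. Lemma 3 starts from the known convexity of the primal-dual solution set [17]. The splitting into complementary faces is a conic form of the optimal partition of Goldman and Tucker [18]. The growth of nested KKT systems is also addressed in [19], for the different model in which each player of a Nash game solves its own lexicographic program. Our method uses the ellipsoid algorithm, and we make no claim about its practical speed.

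## II. PRELIMINARIES

We write $\operatorname{poly}(\cdot)$ for a bound by a universal polynomial. A polyhedron has *complexity* at most $\psi$ if it is defined by inequalities of size at most $\psi$ each. We use the oracle model of [13], where answers have size polynomial in the query and the input.

**Lemma 1** ([13, Lemma 6.2.4, Theorem 6.4.9, Section 6.5]).

(a) *A polyhedron in $\mathbb R^d$ of complexity $\psi$ is generated by finitely many points and directions of size $\operatorname{poly}(d,\psi)$. Conversely, generators of size $\psi$ give complexity $\operatorname{poly}(d,\psi)$.*

(b) *When a complexity bound is known, separation and linear optimization reduce to each other in oracle-polynomial time. With either oracle one can, in oracle-polynomial time, decide emptiness and find the affine hull, a relative interior point and, for a polytope, affinely independent vertices spanning the affine hull.*

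Thus polynomial complexity and polynomial time separation are inherited by intersections, products, linear images, dual cones $Q^*=\{\lambda:\langle\lambda,z\rangle\ge0\ \forall z\in Q\}$, and homogenizations $\widehat P=\operatorname{cone}(P\times\{1\})$ of polytopes. Each construction may raise the degree of the polynomial, so we will nest only a bounded number of them.

**Lemma 2.** *Let $G:\mathbb R^n\to\mathbb R^n$ be continuous and piecewise affine, with pieces of size at most $\varphi$. Then $\mathbb R^n$ is covered by finitely many full-dimensional polyhedra of complexity $O(\varphi)$, called regions, on each of which $G$ equals one piece. In particular, $G$ is $2^\varphi$-Lipschitz. If $G$ is monotone, then $\operatorname{zer}G$ is a polyhedron of complexity $\operatorname{poly}(n,\varphi)$.*

*Proof.* Consider the hyperplanes on which a nonconstant coordinate of the difference of two pieces vanishes. On an open cell of this arrangement, distinct pieces never agree. By connectedness, $G$ equals one piece on the cell, and hence on its closure.

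Consequently $\operatorname{zer}G$ is a finite union of polyhedra of complexity $O(\varphi)$. If $G$ is monotone, this union is closed and convex. It is then generated by the generators of its nonempty members, and Lemma 1(a) applies. ∎

We call $\Lambda(x)=Kx+c$ *skew* if $K$ is bounded and linear with $K^*=-K$. The next lemma holds in every real Hilbert space $\mathcal H$.

**Lemma 3.** *Let $G:\mathcal H\to\mathcal H$ be monotone and $L$-Lipschitz, let $S$ be closed and convex, and let $\bar x\in S^+:=\operatorname{zer}(G+\mathsf N_S)$. Then $G$ agrees on $S^+$ with a skew map $\Lambda(x)=G(\bar x)+K(x-\bar x)$. For every such map, $G-\Lambda$ is monotone and*
$$
S^+=\operatorname{zer}(G-\Lambda)\cap\operatorname{zer}(\Lambda+\mathsf N_S). \tag{1}
$$
*If $\mathcal H=\mathbb R^n$ and $G$ is piecewise affine, one can take $K=\frac12(M-M^\top)$, where $M$ is the matrix of one of its pieces.*

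*Proof.* Let $x,y\in S^+$. Adding their variational inequalities and using monotonicity gives $\langle G(x)-G(y),x-y\rangle=0$. For $t\in[0,1]$ put $(x_t,g_t)=(1-t)(x,G(x))+t(y,G(y))$. Then for every $z$,
$$
\langle g_t-G(z),x_t-z\rangle=(1-t)\langle G(x)-G(z),x-z\rangle+t\langle G(y)-G(z),y-z\rangle\ge0.
$$
Since $G$ is maximally monotone, $g_t=G(x_t)$. As $S^+$ is convex, the graph $\Gamma$ of $G|_{S^+}$ is convex.

Hence $\mathbb R_+(\Gamma-\Gamma)$ is a linear subspace. Its elements $(u,g)$ satisfy $\|g\|\le L\|u\|$ and $\langle g,u\rangle=0$. Its closure is therefore the graph of a bounded linear map $U$ on a closed subspace $V$, with $\langle Uu,u\rangle=0$. Let $\Pi$ be the orthogonal projector onto $V$ and set
$$
K=U\Pi-(U\Pi)^*(\mathrm{Id}-\Pi).
$$
Then $K=U$ on $V$, and $\langle Kx,x\rangle=\langle U\Pi x,\Pi x\rangle=0$ for all $x$. This gives $\Lambda$. Subtracting a skew map preserves monotonicity, and (1) follows from $G=\Lambda$ on $S^+$.

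In the piecewise affine case, some region meets $S^+$ in a set with the same affine hull as $S^+$. Its matrix $M$ satisfies $M=U$ on $V$. The region has interior points, so $M+M^\top$ is positive semidefinite. Thus $\langle Mu,u\rangle=0$ forces $(M+M^\top)u=0$ on $V$, and $\frac12(M-M^\top)=U$ on $V$. ∎

**Lemma 4.** *Let $G,S,S^+$ be as in Lemma 3, with $L>0$. Suppose $x,y\in S$ and $g:=\langle G(x),x-y\rangle>0$. Put $t=\min\{1,g/(2L\|y-x\|^2)\}$ and $p=x+t(y-x)$. Then*
$$
\langle G(p),x-p\rangle>0\ge\langle G(p),z-p\rangle\qquad\forall z\in S^+.
$$

*Proof.* We have $\langle G(p),x-p\rangle\ge t(g-Lt\|y-x\|^2)>0$ and $\langle G(p),p-z\rangle\ge\langle G(z),p-z\rangle\ge0$. ∎

Taking $S=\mathbb R^n$ and $y=x-G(x)$ gives a separation oracle for $\operatorname{zer}G$ that uses two evaluations of $G$. If $S$ is a polytope, we obtain one for $S^+$ by first testing $x\in S$ and then choosing $y$ to minimize $\langle G(x),\cdot\rangle$ over $S$.

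For a polyhedral cone $Q\subseteq\mathbb R^d$, define its *rank* by
$$
\operatorname{rk}Q=\dim Q-\dim(Q\cap-Q).
$$
The cones of rank zero are the subspaces. Faces are always nonempty. The *conjugate* of a face $\Theta$ of $Q$ is $\Theta^\triangle=Q^*\cap\Theta^\perp$. Conjugation is an involutive bijection between the faces of $Q$ and those of $Q^*$, and $\operatorname{span}\Theta^\triangle=\Theta^\perp$.

Given faces $\Phi\subseteq\Psi$ of a polyhedral cone $D$, put $D[\Phi,\Psi]=\Psi+\operatorname{span}\Phi$. These cones and their duals are the *minors* of $D$. They include $D$ itself. We store a minor through a pointer to $D$, the subspaces $\operatorname{span}\Phi$ and $\operatorname{span}\Psi$, and one bit indicating duality.

**Lemma 5.** *Let $D\subseteq\mathbb R^d$ have complexity at most $\psi$. Let $Q$ be a minor of $D$ and $\Theta$ a face of $Q$.*

(a) $\operatorname{rk}\Theta+\operatorname{rk}\Theta^\triangle=\operatorname{rk}Q$.

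(b) *$\Theta$ and $\Theta^\triangle$ are minors of $D$. Their stored data are obtained from those of $Q$ and $\operatorname{span}\Theta$.*

(c) *$Q$, its span and its stored subspaces have complexity $\operatorname{poly}(d,\psi)$. Separation over $Q$ reduces in polynomial time to separation over $D$.*

*Proof.* (a) A face has the same lineality space as its cone. Hence $\operatorname{rk}\Theta=\dim\Theta-\dim(Q\cap-Q)$ and $\operatorname{rk}\Theta^\triangle=(d-\dim\Theta)-(d-\dim Q)$.

(b) Let $Q=D[\Phi,\Psi]$, so that $Q^*=\Psi^*\cap\Phi^\perp$. Write $\Theta=Q\cap r^\perp$ with $r\in Q^*$, and set $\Xi=\Psi\cap r^\perp$. Then
$$
\Theta=D[\Phi,\Xi],\qquad\Theta^\triangle=\Psi^*\cap\Xi^\perp=D[\Xi,\Psi]^*,\qquad\operatorname{span}\Xi=\operatorname{span}\Theta.
$$
For a dual minor, exchange the roles of $\Theta$ and $\Theta^\triangle$.

(c) Each face of $D$ is generated by a subset of the generators of $D$, and $D[\Phi,\Psi]=(D\cap\operatorname{span}\Psi)+\operatorname{span}\Phi$. Apply Lemma 1. ∎

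The *height* $H(W)\ge1$ of a rational subspace $W\subseteq\mathbb R^p$ is the covolume of the lattice $W\cap\mathbb Z^p$ in $W$. It equals the norm of the vector of coprime integer Plücker coordinates of $W$. By [20, Chapter I],
$$
\begin{gathered}
H(W^\perp)=H(W),\qquad H(W\times W')=H(W)H(W'),\\
H(W\cap W')\,H(W+W')\le H(W)H(W').
\end{gathered}\tag{2}
$$
Taking for $W'$ a coordinate subspace shows that deleting coordinates does not increase the height.

We store every subspace by its reduced row echelon basis. Its entries are, up to sign, quotients of Plücker coordinates, so its size is $\operatorname{poly}(p,\log H(W))$. Conversely, Hadamard's inequality bounds $\log H(W)$ polynomially in the size of any basis.

**Lemma 6.** *Let $B$ be a skew integer $p\times p$ matrix, let $W$ be a rational subspace, and let $W'=\{w\in W:Bw\perp W\}$. Then*
$$
H(W')\le\max\{1,\|B\|\}^{p/2}H(W).
$$

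The first power of $H(W)$ is essential for us. Applying (2) to $W\cap(BW)^\perp$ would give its square.

*Proof.* Assume $W'\ne W$. Extend a basis of $W'\cap\mathbb Z^p$ by $c_1,\dots,c_r$ to a basis of $W\cap\mathbb Z^p$. The orthogonal projections $c_i'$ of the $c_i$ onto $(W')^\perp$ span a parallelepiped of volume $H(W)/H(W')$.

By skewness, $\langle Bv,w\rangle=0$ whenever $v,w\in W$ and *either* of them lies in $W'$. Hence the matrix with entries $\langle Bc_i',c_j'\rangle=\langle Bc_i,c_j\rangle$ is integral. It is nonsingular, because a kernel vector would give a nontrivial combination of the $c_i$ lying in $W'$. Therefore
$$
1\le\big|\det(\langle Bc_i',c_j'\rangle)\big|\le\|B\|^r\big(H(W)/H(W')\big)^2.\qquad∎
$$

## III. ALGORITHM

An outer loop passes once through the levels. It maintains a representation of the current solution set, which is updated by inner procedures. We first remove the set-valued operators.

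### A. Reduction to single-valued operators

Introduce variables $(x,y_1,\dots,y_m)\in X\times(\mathbb R^n)^m$. Let $G_k$ have the $x$-component and $y_k$-component
$$
F_k(x)+x+y_k-2\mathsf J_k(y_k)\qquad\text{and}\qquad\mathsf J_k(y_k)-x,
$$
and let its other components vanish. Write $\Delta$ for the difference between two points or their images. Since $\mathsf J_k$ is firmly nonexpansive, the monotonicity product of $G_k$ is
$$
\langle\Delta F_k,\Delta x\rangle+\|\Delta x\|^2-2\langle\Delta\mathsf J_k,\Delta x\rangle+\langle\Delta\mathsf J_k,\Delta y_k\rangle\ge\|\Delta x-\Delta\mathsf J_k\|^2\ge0.
$$

Solve the VIs of $G_1,G_2,\dots$ successively. Suppose the set reached after $k-1$ levels projects onto $S_{k-1}$ and leaves $y_k,\dots,y_m$ free. One of its points solves the VI of $G_k$ exactly when
$$
\mathsf J_k(y_k)=x\qquad\text{and}\qquad0\in F_k(x)+(y_k-x)+\mathsf N_{S_{k-1}}(x).
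$$
The first condition means $y_k-x\in A_k(x)$. So the new set projects onto $S_k$ and leaves $y_{k+1},\dots,y_m$ free.

This construction increases $n$ and $\varphi$ polynomially. After renaming, it therefore suffices to treat
$$
S_k=\operatorname{zer}(G_k+\mathsf N_{S_{k-1}})\subseteq\mathbb R^n, \tag{3}
$$
where each $G_k$ is continuous, monotone and piecewise affine with pieces of size at most $\varphi$.

### B. The inner procedures

A *lift* of a cone $C\subseteq\mathbb R^d$ consists of minors $Q_1,\dots,Q_s\subseteq\mathbb R^d$ of given cones and a rational subspace $W\subseteq\mathbb R^d\times(\mathbb R^d)^s$ such that
$$
C=\{u:\ (u,z)\in W\text{ for some }z\in Q\},\qquad Q=Q_1\times\dots\times Q_s.
$$
By Farkas' lemma,
$$
C^*=\{r:\ (r,-\lambda)\in W^\perp\text{ for some }\lambda\in Q^*\}. \tag{4}
$$
We use three operations.

**CUT$(D)$** replaces $C$ by $C\cap D$, for a polyhedral cone $D$. Append $Q_{s+1}=D$ and replace $W$ by $\{(u,z,u):(u,z)\in W\}$.

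**FACE** replaces $C$ by a face $C\cap r^\perp$, where $r\in C^*$. Choose $\lambda$ as in (4), replace $Q_i$ by $Q_i\cap\lambda_i^\perp$, and keep $W$. This operation is needed only in the analysis.

**GAME$(K)$** replaces $C$ by
$$
\operatorname{zer}(K+\mathsf N_C)=\{u\in C:Ku\in C^*\},
$$
for a rational skew matrix $K$. Scale $K$ by a positive number to make it integral. Choose a relative interior point $(\bar u,\bar z,\bar\lambda)$ of
$$
Z=\{(u,z,\lambda):\ (u,z)\in W,\ (Ku,-\lambda)\in W^\perp,\ z\in Q,\ \lambda\in Q^*\}.
$$
Let $\Theta_i$ be the smallest face of $Q_i$ containing $\bar z_i$, and let $E=\prod_i\operatorname{span}\Theta_i$. The new factors are $\Theta_1,\dots,\Theta_s,\Theta_1^\triangle,\dots,\Theta_s^\triangle$, and the new subspace is
$$
W'=\{(u,z,\lambda):\ (u,z)\in W,\ (Ku,-\lambda)\in W^\perp,\ z\in E,\ \lambda\in E^\perp\}. \tag{5}
$$

After each operation we *prune* the lift. For every factor $Q_i$ of rank zero, we add the linear condition $z_i\in Q_i$ to the subspace, and then delete both the factor and the coordinates $z_i$.

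### C. The outer loop

Let $d=n+1$. To a skew map $\Lambda(x)=Kx+c$ we associate the skew matrix
$$
\widehat\Lambda=\begin{pmatrix}K&c\\-c^\top&0\end{pmatrix},\qquad\text{so that}\qquad\langle\widehat\Lambda(x,1),(y,1)\rangle=\langle\Lambda(x),y-x\rangle. \tag{6}
$$
Theorem 8 below provides an integer $\rho=2^{\operatorname{poly}(n,m,\varphi)}$ such that $S_m$, if nonempty, meets $[-\rho,\rho]^n$.

**Algorithm 1** (for the hierarchy (3))

1. Replace $S_0$ by $S_0\cap[-\rho-1,\rho+1]^n$, and let $S_k$ denote the resulting hierarchy. If $S_0=\emptyset$, report that there is no solution.
2. Start with the lift $s=0$, $W=\mathbb R^d$ and apply CUT$(\widehat S_0)$.
3. For $k=1,\dots,m$:
   - (a) Using the lift of $\widehat S_{k-1}$ and Lemmas 1 and 4, find affinely independent vertices $v_0,\dots,v_r$ of $S_k$ that span $\operatorname{aff}S_k$.
   - (b) Solve the linear system $K^\top=-K$, $Kv_i+c=G_k(v_i)$ for $i=0,\dots,r$. Put $\Lambda_k(x)=Kx+c$.
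   - (c) Let $D_k$ be the homogenization of $S_0\cap\operatorname{zer}(G_k-\Lambda_k)$. Apply GAME$(\widehat\Lambda_k)$ and then CUT$(D_k)$.
4. Return a point of $S_m\cap[-\rho,\rho]^n$. If this set is empty, report that there is no solution.

## IV. COMPLEXITY ANALYSIS

### A. Inner Procedures

**Theorem 7.** *Starting from $s=0$ and $W=\mathbb R^d$, apply $\nu$ operations in which all cones $D$ have complexity at most $\psi$ and all matrices $K$ have size at most $\psi$. The procedures produce a lift of the resulting cone $C$, with the following properties.*

(a) *$s\le\sum_i\operatorname{rk}Q_i\le\sum_D\operatorname{rk}D\le d\nu$, where $D$ runs over the cuts.*

(b) *Both $\log H(W)$ and the complexity of $C$ are $\operatorname{poly}(d,\nu,\psi)$.*

(c) *Given separation oracles for the cones $D$, each CUT and GAME takes oracle time $\operatorname{poly}(d,\nu,\psi)$. Separation over $\{(u,z)\in W:z\in Q\}$ takes oracle-polynomial time.*

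*Proof.* **Correctness.** This is immediate for CUT and for pruning. For FACE, note that $\langle r,u\rangle=\sum_i\langle\lambda_i,z_i\rangle$ is a sum of nonnegative terms whenever $(u,z)\in W$ and $z\in Q$.

For GAME, (4) shows that $Z$ projects onto $\{u\in C:Ku\in C^*\}$. Every $\zeta=(u,z,\lambda)\in Z$ satisfies
$$
\langle\lambda,z\rangle=\langle Ku,u\rangle=0.
$$
Apply this to $\zeta+\bar\zeta$, where $\bar\zeta=(\bar u,\bar z,\bar\lambda)$. All terms in the expansion are nonnegative, so $\langle\lambda_i,\bar z_i\rangle=0$. The face $Q_i\cap\lambda_i^\perp$ therefore contains $\Theta_i$, which means $\lambda_i\in\Theta_i^\triangle$.

Moreover, $\bar\zeta-\varepsilon\zeta\in Z$ for small $\varepsilon>0$. Thus $\bar z_i$ is the sum of $\varepsilon z_i$ and another element of $Q_i$, which gives $z_i\in\Theta_i$. Hence $Z$ is exactly the set of points of $W'$ whose components lie in the new factors. All new factors are minors by Lemma 5(b).

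**Proof of (a).** CUT adds $\operatorname{rk}D$ to the total rank. FACE does not increase it, and GAME preserves it by Lemma 5(a). After pruning, every factor has rank at least one.

**Proof of (b).** By Lemma 5(c), the spans of all minors that can occur have height at most some $h$ with $\log h=\operatorname{poly}(d,\psi)$. By (2), CUT multiplies $H(W)$ by at most $2^{d/2}$, and pruning one factor multiplies it by at most $h$. At most $2d\nu$ factors are pruned after each operation.

For GAME, define the skew integer matrix $B$ and the subspace $\widetilde W$ by
$$
B(u,z,\lambda)=(Ku,-\lambda,z),\qquad\widetilde W=W\times E^\perp.
$$
Then (5) says precisely that $W'=\{w\in\widetilde W:Bw\perp\widetilde W\}$. Lemma 6 and (2) give
$$
H(W')\le\max\{1,\|K\|\}^{d(2s+1)/2}\,h^s\,H(W).
$$
Since $s\le d\nu$, each operation adds at most $\operatorname{poly}(d,\nu,\psi)$ to $\log H(W)$. Summing over the $\nu$ operations proves the height bound. The cone $C$ is then a single projection of a cone of polynomial dimension and complexity, so Lemma 1(a) applies.

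**Proof of (c).** By Lemma 5(c), each $Q_i$ and $Q_i^*$ is separated directly from the oracle of one cone $D$, however many operations produced it. By (b), the stored basis of $W$ has polynomial size. This gives separation over the lifted cone and over $Z$.

Lemma 1(b) now yields $\bar\zeta$. It also yields $\operatorname{span}\Theta_i$, which is the affine hull of $Q_i\cap(\bar z_i-Q_i)$. The remaining work is Lemma 5(b) and linear algebra. The point $\bar\zeta$ is then discarded, so its size does not affect later operations. ∎

### B. Size of the Solution Sets

The data of each GAME in Algorithm 1 are computed from the preceding levels. We therefore need a bound on their size that does not depend on the run.

**Theorem 8.** *Every set $S_k$ in (3) is a polyhedron of complexity $\operatorname{poly}(n,m,\varphi)$.*

*Proof.* We may assume $S_k\ne\emptyset$. Polyhedrality follows by induction from (1). The first set in (1) is a convex finite union of polyhedra. The second consists of the $x\in S_{k-1}$ with $\langle Kx+c,y\rangle\ge\langle c,x\rangle$ for all $y\in S_{k-1}$. This amounts to one linear inequality in $x$ for each generator of $S_{k-1}$.

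For a face $\Psi$, let $\operatorname{dir}\Psi$ be the subspace parallel to $\operatorname{aff}\Psi$. We bound the directions and the positions of the faces separately.

**Step 1: $\operatorname{dir}\Psi$ has complexity $\operatorname{poly}(n,m,\varphi)$ for every face $\Psi$ of $S_k$.**

Fix $x$ in the relative interior of $\Psi$, and put $C_j=\operatorname{cone}(S_j-x)$ for $j\le k$. The cone $C_0$ has complexity at most $\varphi$. For $j\ge1$ we have $G_j(x)\in C_{j-1}^*$, so $\Phi=C_{j-1}\cap G_j(x)^\perp$ is a face of $C_{j-1}$. The reduction lemma for polyhedral normal cones [21, Lemma 2E.4] states that, for all sufficiently small $u$ and $g$,
$$
-G_j(x)-g\in\mathsf N_{S_{j-1}}(x+u)\iff-g\in\mathsf N_\Phi(u).
$$
By Lemma 2, $G_j(x+u)=G_j(x)+G'(u)$ for small $u$, where $G'$ is the directional derivative of $G_j$ at $x$. This map is continuous, monotone and positively homogeneous, and its pieces are linear parts of pieces of $G_j$. It follows that $C_j=\operatorname{zer}(G'+\mathsf N_\Phi)$.

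Lemma 3, with $\bar x=0$, gives a skew matrix $K$ of size $\operatorname{poly}(n,\varphi)$ such that
$$
C_j=\operatorname{zer}(G'-K)\cap\{u\in\Phi:Ku\in\Phi^*\}.
$$
By Lemma 2, $\operatorname{zer}(G'-K)$ is a cone of complexity $\operatorname{poly}(n,\varphi)$. So $C_j$ arises from $C_{j-1}$ by one FACE, one GAME and one CUT, with data bounded independently of $j$ and $x$. Theorem 7(b), with $\nu=3k+1$, bounds the complexity of $C_k$. Since $\operatorname{dir}\Psi=C_k\cap-C_k$, the claim follows.

**Step 2: $\operatorname{aff}\Psi$ contains a point of size $\operatorname{poly}(n,m,\varphi)$.**

For $k=0$ this follows from Lemma 1(a). For $k\ge1$, keep the point $x$ of Step 1. Let $\Psi^-$ be the smallest face of $S_{k-1}$ containing $x$. Let $\Psi^+\supseteq\Psi^-$ be the face of $S_{k-1}$ on which $\langle G_k(x),\cdot\rangle$ is minimal. Choose a region of $G_k$ containing $x$, with piece $y\mapsto My+q$, and let $P$ be its smallest face containing $x$. The affine subspace
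$$
Y=\{y\in\operatorname{aff}\Psi^-\cap\operatorname{aff}P:\ My+q\perp\operatorname{dir}\Psi^+\}
$$
contains $x$.

If $y\in Y$ is close to $x$, then $y\in\Psi^-\cap P$, and $G_k(y)=My+q$ is orthogonal to $\operatorname{dir}\Psi^+$. The functional $\langle G_k(y),\cdot\rangle$ is still minimized over $S_{k-1}$ on $\Psi^+$. Indeed, the generating points outside $\Psi^+$ and the generating directions outside $\operatorname{dir}\Psi^+$ impose finitely many strict inequalities, and these persist. Hence $y\in S_k$. Since $\Psi$ is a face containing $x$, we conclude that $Y\subseteq\operatorname{aff}\Psi$.

Now let $p^-$ be any rational point of $\operatorname{aff}\Psi^-$, so that $\operatorname{aff}\Psi^-=p^-+\operatorname{dir}\Psi^-$. By Step 1 and Lemma 2, $Y$ is the solution set of a consistent system $M_1y=M_2p^-+b$. Here $M_1,M_2,b$ have size $\operatorname{poly}(n,m,\varphi)$ and do not depend on $p^-$. A basic solution is the image of $p^-$ under an affine map of polynomial size.

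Repeating the argument for $\Psi^-$, we find a point of $\operatorname{aff}\Psi$ that is the image of a point of size $\operatorname{poly}(n,\varphi)$ under at most $m$ such maps. Under composition, common denominators multiply and so do the norm bounds. This point therefore has polynomial size.

Finally, $S_k$ is described by the equations of its affine hull and one inequality for each facet. Steps 1 and 2 bound the size of all of these. ∎

### C. Outer Loop

**Theorem 9.** *Let Assumption 1 hold. After the reduction of Section III-A, Algorithm 1 returns an exact solution of (P), or correctly reports that none exists. It is deterministic and uses $\operatorname{poly}(n,m,\varphi)$ oracle calls and bit operations.*

*Proof.* **Truncation.** Theorem 8 and Lemma 1(a) provide $\rho$. If two closed convex sets agree on an open set, then so do their normal cone operators. By induction, the original and the truncated hierarchy agree on $(-\rho-1,\rho+1)^n$ at every level. So the answers in steps 1 and 4 are correct.

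Truncation increases $\varphi$ polynomially, and it is done only once. We may now assume that $S_0$ is a nonempty polytope. Then so is every $S_k$, because a continuous VI on a nonempty compact convex set has a solution.

**Correctness of the loop.** Suppose the current lift represents $\widehat S_{k-1}$. By Lemma 3, $G_k$ agrees on $S_k$ with a skew map, so the system in step 3(b) is solvable. Since the $v_i$ span $\operatorname{aff}S_k$, every solution $\Lambda_k$ agrees with $G_k$ on all of $S_k$. By (6), GAME produces the homogenization of $\operatorname{zer}(\Lambda_k+\mathsf N_{S_{k-1}})$. By (1), the subsequent CUT produces $\widehat S_k$.

**Size of the data.** By Theorem 8, all vertices of all sets $S_k$ have size $\operatorname{poly}(n,m,\varphi)$. Gaussian elimination therefore returns maps $\Lambda_k$ of polynomial size. By Lemma 2, applied to the monotone map $G_k-\Lambda_k$, the cones $D_k$ have polynomial complexity. Thus Theorem 7 applies with $\nu\le2m+1$ and a single bound $\psi=\operatorname{poly}(n,m,\varphi)$ that is known in advance.

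**Running time.** By Lemmas 1 and 4, separation over $D_k$ uses only the original oracles for $S_0$ and $G_k$. By Theorem 7(c), every update of the lift takes polynomial time, and so does linear optimization over $S_{k-1}$ through its lift. Step 3(a) adds one application of Lemma 4 and one of Lemma 1(b).

The separation routine built for $S_k$ in step 3(a) is never called at a later level, because later levels use the new lift. Hence the nesting depth of all subroutines is bounded by an absolute constant. Each of the $m$ rounds takes time $\operatorname{poly}(n,m,\varphi)$, and so does step 4. ∎

Appending the level $F_{m+1}(x)=x-a$ computes the exact projection of a rational point $a$ onto $S_m$. In particular, we obtain the solution of least norm. A further top level with an arbitrary monotone Lipschitz operator thus becomes an ordinary VI with a polynomial time projection oracle.

For affine data, the hierarchy does not even increase the number of inequalities.

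**Corollary 10.** *Let $X$ be a polytope with more than one point, given by $p$ rational inequalities. Let all $A_k=0$, and let all $F_k$ be explicit rational monotone affine maps. Then $S_m$ is the projection of a polyhedron defined by linear equations and at most $p$ inequalities. Such a description can be computed in polynomial time.*

*Proof.* The $p$ homogenized inequalities define $\widehat X$. Indeed, boundedness of $X$ excludes solutions $(x,0)$ with $x\ne0$, and a solution $(x,-1)$ would force $x+y=0$ for all $y\in X$. In step 2, cut with these half-spaces one at a time. Each has rank at most one.

In step 3(c), take for $D_k$ the subspace obtained by homogenizing the linear equations $F_k(x)=\Lambda_k(x)$. It has rank zero. By Theorem 7(a), the final lift has at most $p$ factors. Each is a half-space or its dual ray, and so contributes one inequality. ∎

## V. COMPARISON WITH TIKHONOV REGULARIZATION

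We return to (P), with $m\ge2$. In line with [1], we assume in this section that $A_k=0$ for $k\ge2$, that $X\cap\operatorname{dom}A_1$ is bounded, and that $S_1\ne\emptyset$. Then all $S_k$ with $k\ge1$ are nonempty polytopes. For weights $\beta_1=1$ and $\beta_2,\dots,\beta_m>0$, define
$$
T_\beta=A_1+\mathsf N_X+\sum_{k=1}^m\beta_kF_k,\qquad\omega_k=\frac{\beta_{k+1}^2}{\beta_k\beta_m},\qquad\omega=\max_{1\le k<m}\omega_k.
$$
The ratios $r_k=\beta_m/\beta_k$ satisfy $r_m=1$ and $r_k=\omega_kr_{k+1}^2$. Hence $\omega\le1$ implies
$$
\beta_{k+1}\le\omega\beta_k\qquad\text{and}\qquad\beta_m\le\omega^{2^{m-1}-1}. \tag{7}
$$
We need Robinson's error bound [22], together with an additional conclusion about normals.

**Lemma 11.** *Let $T$ be monotone, let its graph be a finite union of polyhedra, and let $S=\operatorname{zer}T$ be convex. There is $\kappa>0$ such that, whenever $w\in T(x)$ and $\|w\|\le1/\kappa$, some $x'\in S$ satisfies $\|x-x'\|\le\kappa\|w\|$ and $w\in\mathsf N_S(x')$.*

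*Proof.* Projections of polyhedra are closed. So if $w$ is small, any of the finitely many polyhedra that contains $(x,w)$ also meets $\mathbb R^n\times\{0\}$. Hoffman's bound gives a point $(x',0)$ in the same polyhedron with $\|x-x'\|\le\kappa\|w\|$. By convexity, $tw\in T(x'+t(x-x'))$ for $t\in(0,1]$. Monotonicity yields $\langle w,x'+t(x-x')-y\rangle\ge0$ for all $y\in S$. Let $t\to0$. ∎

**Theorem 12.**

(a) *For every instance as above there is a constant $c$ such that, for all weights and all $e\in T_\beta(x)$,*
$$
\operatorname{dist}(x,S_m)\le c\,\big(\omega+\|e\|/\beta_m\big).
$$

(b) *There is an instance with $X=[-1,1]^{2m-3}$, $A_1=0$ and affine maps $F_k$ with coefficients in $\{0,\pm1\}$, such that $S_m=\{0\}$ and every zero $x_\beta$ of $T_\beta$ satisfies $\|x_\beta\|_\infty\ge\omega/(1+\omega)$.*

*Thus the regularized solutions approach $S_m$ on every instance if and only if $\omega\to0$. On the instance in (b), $\|x_\beta\|_\infty\le1/3$ requires $\beta_m\le2^{-(2^{m-1}-1)}$.*

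*Proof.* (a) Put $\eta=\omega+\|e\|/\beta_m$. By boundedness we may assume that $\eta$ is below a small constant depending on the instance, so that (7) holds. All $O(\cdot)$ constants depend only on the instance. Let $T_k=A_k+F_k+\mathsf N_{S_{k-1}}$. Each of these operators satisfies the hypotheses of Lemma 11.

Put $\beta_{m+1}=0$, $x_0=x$ and $e_0=e$. Suppose, as holds for $k=1$, that
$$
e_{k-1}\in\beta_kT_k(x_{k-1})+\sum_{j>k}\beta_jF_j(x_{k-1}),\qquad\|e_{k-1}\|=O(\eta\beta_m). \tag{8}
$$
The corresponding element $w\in T_k(x_{k-1})$ satisfies
$$
\|w\|=O\big((\eta\beta_m+\beta_{k+1})/\beta_k\big)=O(\eta).
$$
Lemma 11 gives $x_k\in S_k$ with $\|x_k-x_{k-1}\|=O(\|w\|)$ and $w\in\mathsf N_{S_k}(x_k)$.

If $k<m$, set $e_k=\beta_kw+\sum_{j>k}\beta_jF_j(x_k)$. Since $\mathsf N_{S_k}(x_k)$ is a cone, the inclusion in (8) holds for $k+1$. So does the bound, because
$$
\|e_k-e_{k-1}\|=O(\beta_{k+1}\|w\|)=O\big(\eta\beta_m+\beta_{k+1}^2/\beta_k\big)=O(\eta\beta_m).
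$$
After $m$ steps we have $x_m\in S_m$ and $\|x-x_m\|=O(\eta)$.

(b) The instance is a product of blocks, and operators not mentioned vanish on a block. For each $k\le m-2$, take a block $(a,b)\in[-1,1]^2$ with the monotone maps
$$
F_k=(a,0),\qquad F_{k+1}=(b-1,-a),\qquad F_m=(0,b).
$$
Level $k$ selects the segment $a=0$. Level $k+1$ keeps the whole segment, because $F_{k+1}$ is orthogonal to it there. Level $m$ selects the origin. Add one last block $b\in[-1,1]$, indexed by $k=m-1$, with $F_{m-1}=b$ and $F_m=b-1$. Then $S_m=\{0\}$.

If $x_\beta$ lies on the boundary of the cube, the bound is clear. Otherwise $\sum_k\beta_kF_k(x_\beta)=0$. On a block with $k\le m-2$ this reads
$$
\beta_ka=\beta_{k+1}(1-b),\qquad\beta_mb=\beta_{k+1}a,
$$
and on the last block it reads $\beta_{m-1}b=\beta_m(1-b)$. In every case $b=\omega_k/(1+\omega_k)$, which proves the bound. Finally, $\|x_\beta\|_\infty\le1/3$ forces $\omega\le1/2$, and (7) applies. ∎

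For two levels, $\omega\to0$ is the familiar condition $\beta_2\to0$. For three levels it reads $\beta_2^2\ll\beta_3\ll\beta_2$. Related sufficient conditions for convex minimization appear in [8], [9]. The geometric weights $\beta_k=\varepsilon^{k-1}$, which are exact for lexicographic linear programs when $\varepsilon$ is small, fail for every $m\ge3$.
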